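# When Maximum Entropy Misleads at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Entropy Reinforcement Learning (MaxEnt RL) trades return against entropy through a temperature, and the usual remedy for a poor trade-off is to retune it. Zhang, Chang and Gao (2025) proposed adding states to an MDP so that a chosen policy becomes MaxEnt-optimal at one temperature known in advance. We determine what a single extension can achieve at all temperatures together. Any positive bounded policy can be made exactly MaxEnt-optimal at every temperature above any given positive threshold. On a compact range of temperatures, the policy can be made to follow any smooth path. The extension keeps the optimal Q-values and reroutes an arbitrarily small fraction of the transitions. For finite state spaces we characterize the achievable paths completely. With rewards bounded by $D$, the optimal worst-case error for $C^k$ paths, $k\ge2$, is $\Theta((D\log D)^{-k})$.

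## 1 Introduction

MaxEnt RL (Ziebart et al., 2008; Haarnoja et al., 2017) maximizes return plus $\alpha$ times policy entropy. Entropy collected later enters the soft values of earlier actions, so it can change which of them the agent prefers. Zhang, Chang and Gao (2025) formalized this with their *entropy bifurcation extension*. Their main theorem states that, given an MDP, a state $s$ and a distribution over actions, one can insert states after $s$ that make this distribution MaxEnt-optimal at $s$. The policies at other states and the unregularized optimal policy are preserved.

Their extension is built for one value of $\alpha$. In practice the environment comes first, and the temperature is then swept, annealed or tuned automatically. This leaves open whether an environment can mislead a learner who chooses the temperature afterwards.

We show that it can, and we identify how much control the environment has. Write $\beta=1/\alpha$.

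- **Sufficiency (Theorem 5.5(i), Corollary 5.6).** One extension makes a prescribed policy exactly MaxEnt-optimal for all $\alpha\ge\alpha_0$. On a compact range of temperatures it can impose any smooth path $\beta\mapsto\pi_\beta$, using only the original action space. It preserves $Q^*$ and changes each transition law by any prescribed $\eta>0$ in total variation. The earlier construction reroutes every transition out of $s$ and places no bound on the size of its action sets.
- **Necessity (Theorem 5.5(ii), Corollary 5.7).** For finite state spaces our sufficient condition is also necessary. In the tabular case, a path on all of $(0,\infty)$ is achievable if and only if $\log\pi_\beta$ has a locally absolutely continuous derivative and
$$\int_0^\infty\min(1,\beta)\,|\partial_\beta^2\log\pi_\beta|\,d\beta<\infty,\qquad \lim_{\beta\to\infty}\frac{\log\pi_\beta}{\beta}=Q^*-V^*.$$
- **Cost (Corollary 6.2, Theorem 6.3).** Exactness on an interval requires unbounded penalties in general. With rewards bounded by $D$, the optimal error for $C^k$ paths is of order $(D\log D)^{-k}$.

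The earlier method keeps the soft value of $s$ fixed, and that can already fail for two temperatures. We instead let the soft values of all original states move by a common function of $\beta$, which the policy cannot see. What remains is to write a convex function exactly as a positive mixture of soft values of bifurcating states.

Section 4 shows the obstruction in a toy example. Section 5 gives the construction and the main theorem, and Section 6 treats bounded rewards. Proofs are in the Appendix.

## 2 Related Work

**Misleading effects of entropy.** The closest work is Zhang, Chang and Gao (2025). We take from it the problem, the inserted state with a two-part action set, and the reward $(1-\gamma)V^*(s')$ that compensates for the delay. Mohammadpour, Frejinger and Bacon (2024) showed that regularization draws agents toward states with more actions. Our constructions on compact temperature ranges use the same action set at every state. We know of no earlier result that prescribes the MaxEnt policy over a range of temperatures.

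**Vanishing temperature and poisoning.** Müller and Cayci (2024) study the regularization error as $\alpha\to0$. Jhaveri et al. (2025) prove that, for bounded rewards, soft Q-values converge to the solution of the Bellman equation with essential suprema. This limit is the source of our condition at $\beta=\infty$. At one temperature, any positive policy is MaxEnt-optimal for a suitable reward (Cao, Cohen and Szpruch, 2021). Environment poisoning (Rakhsha et al., 2020) forces a target policy by changing what is optimal, whereas we keep $Q^*$ fixed.

**Approximation theory.** Exact representation by positive sums of kernels goes back to Bonsall and Walsh (1989) and Hayman and Lyons (1990), for the Poisson kernel. Lemma 5.4 is a logistic analogue, proved by the classical method of repeated approximation from below. Section 6 adapts two known techniques: Fourier deconvolution of a sigmoid (see Fu and Wang, 2026) and lower bounds from analyticity (see Attali, 2026).

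## 3 Preliminaries

State and action spaces are standard Borel, all data are measurable, and $\gamma\in(0,1)$. Each state $x$ has a reference measure $\lambda_x$ on its actions. Rewards and the total masses of the $\lambda_x$ are bounded above. A transition may terminate the episode, and $Pf(x,a)=\int f\,dP(\cdot|x,a)$.

Policies are densities with respect to $\lambda_x$, with entropy $-\int\pi\log\pi\,d\lambda_x$. Let $J^\pi(x)$ and $\mathcal H^\pi(x)$ be the expected discounted sums of rewards and of entropies. Put $V^*=\sup_\pi J^\pi$ and $Q^*=r+\gamma PV^*$. MaxEnt RL maximizes $\beta J^\pi+\mathcal H^\pi$. With soft values multiplied by $\beta$, its Bellman equations are
$$G_\beta=\beta r+\gamma PU_\beta,\qquad U_\beta(x)=\log\int e^{G_\beta(x,a)}\lambda_x(da).\tag{1}$$

An MDP is *well posed* if it has a set of states, its *core*, with two properties. States outside the core lead only to the core or to termination. For every $\beta>0$, (1) has a real-valued solution with $U_\beta$ bounded on the core. The following facts are standard for bounded rewards.

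**Lemma 3.1.** *In a well-posed MDP:*

*(a) $U_\beta=\sup_\pi(\beta J^\pi+\mathcal H^\pi)$. The policy $\pi^*_\beta=e^{G_\beta-U_\beta}$ is the only one, up to null sets, that attains this supremum at every state.*

*(b) $V^*$ is the only real solution of $V=\operatorname{ess\,sup}_a(r+\gamma PV)$ that is bounded on the core.*

*(c) The functions $U_\beta(x)-\beta V^*(x)$ and $G_\beta(x,a)-\beta Q^*(x,a)$ are convex and nonincreasing in $\beta$. They are bounded above by one constant and are $o(\beta)$ as $\beta\to\infty$.*

The original MDP $M=(S,A,P,r,\gamma)$ has $|r|\le R$, and its terminal states are modeled as absorbing. All its states share an atomless probability measure $\lambda$ on $A$, such as normalized Lebesgue measure on a box. The normalization shifts entropy by a constant per step and affects no policy. By contraction, $M$ is well posed with core $S$. We write $\Delta(s,a)=V^*(s)-Q^*(s,a)$, which is bounded and nonnegative for almost every $a$.

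**Definition 3.2 (Extension).** An *extension* of $M$ is a well-posed MDP $\hat M$ with core $S$ that has the same discount, the same actions and rewards on $S$, and $\hat Q^*=Q^*$ on $S\times A$. We denote its MaxEnt-optimal policy by $\hat\pi_\beta$. A *path* is a family $(\pi_\beta)_{\beta\in I}$ of positive policies of $M$, where $\emptyset\ne I\subseteq(0,\infty)$. The extension *realizes* the path if $\hat\pi_\beta=\pi_\beta$ on $S\times A$ for every $\beta\in I$.

This class contains the $Q^*$-preserving bifurcation extensions of Zhang, Chang and Gao at states with finitely many successors, once terminal rewards are folded into the preceding action.

## 4 A Toy Example

Let $S=\{s_0,s,z\}$ and $A=[0,1]$, split into a left and a right half.

- At $s_0$, the left half leads to $s$ and the right half to $z$. Both earn $0$.
- At $s$, both halves lead to $z$. The left half earns $0$, and the right ("bad") half earns $-1$.
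- The state $z$ is absorbing and earns $0$.

The MaxEnt policy takes the bad half at $s$ with probability $1/(1+e^\beta)$. We would like to hold this probability at a fixed value without changing the policy at $s_0$.

First, routing must depend on the action. The construction of Zhang, Chang and Gao inserts one state per successor. Here both halves would enter the same inserted state, and the policy at $s$ would not change. Their theorem therefore needs this amendment, which Proposition 5.8 supplies.

Second, no extension that acts only at $s$ works for two temperatures.

**Proposition 4.1.** *Let $\hat M$ be an extension of this MDP with unchanged transitions out of $s_0$ and $z$. Suppose its MaxEnt policy at $s_0$ agrees with that of $M$ at $\beta_0$ and at $\beta_1>\beta_0$. Then the probability $p_\beta$ of the bad half at $s$ satisfies*
$$p_{\beta_1}\le\frac{1+e^{\beta_0}}{1+e^{\beta_1}}\,p_{\beta_0}<p_{\beta_0}.$$

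We therefore act at every state, but only with small probability.

## 5 Gated Bifurcation Extension

A gate is a bifurcating state in which some actions are free and the others are penalized. Unlike in the earlier construction, both branches return to the original MDP.

**Definition 5.1 (Gated MDP).** A *type* is a pair $j=(w,d)$ with $w\in(0,1]$ and $d\in[0,\infty]$. Fix countably many types, a *rate* $\eta\in(0,1]$, and *routing weights* $p_j(s,a)\ge0$ with $\sum_jp_j(s,a)=\eta$.

1. For each $s'\in S$ and each type $j$, add a state $(s',j)$, called a *gate*.
2. After action $a$ at $s\in S$, draw $s'\sim P(\cdot|s,a)$. Move to $s'$ with probability $1-\eta$, and to $(s',j)$ with probability $p_j(s,a)$.
3. At $(s',j)$, every action leads to $s'$. Actions in a fixed set $A_w\subseteq A$ of measure $w$ earn $(1-\gamma)V^*(s')$, and the other actions earn $d$ less.
4. If $d=\infty$, only $A_w$ is available, with $\lambda$ restricted to it. We call such a gate *narrow*. All other gates have action space $(A,\lambda)$.

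**Notation 5.2.** Put $\gamma'=\gamma(1-\eta)+\gamma^2\eta\le\gamma$ and
$$\Phi_j(\beta)=\log\big(w+(1-w)e^{-d\beta}\big),\qquad \Psi_{s,a}(\beta)=\gamma\sum_jp_j(s,a)\Phi_j(\beta).$$
We call $\Psi_{s,a}$ the *toll*. The *neutral* type $(1,0)$ has $\Phi=0$, so it suffices to specify weights with sum at most $\eta$.

For $b\in\mathbb R$ and $0<d<\infty$, the *logistic* type with $w=1/(1+e^{db})$ has
$$\Phi_{d,b}(\beta)=\log\frac{1+e^{d(b-\beta)}}{1+e^{db}},\qquad \Phi_{d,b}''(\beta)=d\,\ell_d(\beta-b),\qquad \ell_d(t)=\frac{d\,e^{-dt}}{(1+e^{-dt})^2}.\tag{2}$$
Here $\ell_d$ is the density of $Z/d$ for a standard logistic variable $Z$. Let $\mathcal T$ consist of the neutral type, the narrow types $(e^{-n},\infty)$ with integer $n\ge1$, and the logistic types with integer $d\ge2$ and rational $b$. This set depends on neither $M$ nor the target.

Finally, let $\mathcal C$ be the cone of functions
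$$F(\beta)=-c-\int_0^\infty\min(\beta,t)\,g(t)\,dt,\tag{3}$$
where $c\ge0$, the function $g:(0,\infty)\to[0,\infty]$ is lower semicontinuous (lsc), and $\|g\|:=\int_0^\infty\min(1,t)|g(t)|\,dt<\infty$. For example, $c=0$ and $g(t)=e^{-t}$ give $F(\beta)=e^{-\beta}-1$. A family $F_{s,a}\in\mathcal C$ is *measurable* if $c_{s,a}$ and $g_{s,a}(t)$ are jointly measurable.

The construction rests on two lemmas. The first says that tolls determine the policy and that a common shift $\kappa$ has no effect. The second produces the required tolls exactly.

**Lemma 5.3 (From Tolls to Policies).** *Suppose that for some $\beta>0$, $\kappa\in\mathbb R$, $\varepsilon\ge0$ and some positive policy $\pi$,*
$$|\Psi_{s,a}(\beta)-\beta\Delta(s,a)-\log\pi(a|s)-\kappa|\le\varepsilon\quad\text{for all }(s,a).$$
*Then the gated MDP is an extension of $M$, and $|\log\hat\pi_\beta-\log\pi|\le2\varepsilon/(1-\gamma)$ on $S\times A$. If $\varepsilon=0$, then $\hat U_\beta=\beta V^*+\kappa/(1-\gamma')$ on $S$.*

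**Lemma 5.4 (From Gates to Tolls).** *Let $F_{s,a}\in\mathcal C$ be a measurable family with $g_{s,a}(t)\ge e^{-t}$. For every rate $\eta$ there are routing weights on $\mathcal T$ with $\Psi_{s,a}=F_{s,a}$ on $(0,\infty)$ for all $(s,a)$. Narrow gates are not needed if all $c_{s,a}=0$.*

**Theorem 5.5 (One Extension for All Temperatures).** *Call a path $(\pi_\beta)_{\beta\in I}$ admissible if there are $F\in\mathcal C$ and a measurable family $F_{s,a}\in\mathcal C$ such that*
$$\log\pi_\beta(a|s)+\beta\Delta(s,a)=F_{s,a}(\beta)-F(\beta)\quad\text{for all }\beta\in I\text{ and all }(s,a).\tag{4}$$

*(i) For every $\eta\in(0,1]$, every admissible path is realized by a gated extension of rate $\eta$ with types in $\mathcal T$. Narrow gates are not needed if all $c_{s,a}=0$.*

*(ii) If $S$ is finite, every path realized by any extension of $M$ is admissible.*

**Corollary 5.6 (Retuning Does Not Help).** *Each of the following is achieved by one gated extension of any given rate $\eta$.*

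*(a) Let $I=[\beta_0,\beta_1]\subset(0,\infty)$. Suppose $\beta\mapsto\log\pi_\beta(a|s)$ is $C^2$ on $I$, with $C^2$ norm bounded uniformly in $(s,a)$. Then the path is realized without narrow gates. In particular, throughout $I$, the policy at a chosen state can be any fixed distribution with bounded log-density, while every other state of $S$ keeps its MaxEnt policy from $M$.*

*(b) Let $\pi$ be any positive bounded policy and let $\alpha_0>0$. Then the MaxEnt-optimal policy on $S$ equals $\pi$ at every temperature $\alpha\ge\alpha_0$.*

*(c) Given also $E\in\mathbb R$, the extension in (b) can be chosen so that, at every $\alpha\le\alpha_0$, the MaxEnt-optimal policy has $\mathcal H(s)<E$ for all $s\in S$. Hence every temperature that meets the entropy floor $E$ yields exactly $\pi$.*

For example, $\pi$ in (b) can be a nearly worst policy of $M$, with its density truncated above and below and renormalized.

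**Corollary 5.7 (Tabular Characterization).** *Let $S$ be finite. Suppose $A$ is partitioned into finitely many cells on which each $\Delta(s,\cdot)$ and each $\pi_\beta(\cdot|s)$ is constant. Write $L(\beta)=\log\pi_\beta(a|s)$.*

*(a) A path on a compact interval is realizable if and only if every such $L$ has an absolutely continuous derivative.*

*(b) A path on $(0,\infty)$ is realizable if and only if every such $L$ has a locally absolutely continuous derivative, $\|L''\|<\infty$, and $L(\beta)/\beta\to-\Delta(s,a)$ as $\beta\to\infty$.*

At a single temperature, the same calculation gives the amended local statement of Zhang, Chang and Gao, now at an arbitrarily small rate.

**Proposition 5.8 (One Temperature, One State).** *Fix $\beta$, $\eta$, a state $s$ and a positive bounded density $\pi$ on $A$. There is an extension that changes only the transitions out of $s$, by $\eta$ in total variation, and has $\hat\pi_\beta(\cdot|s)=\pi$ and $\hat\pi_\beta=\pi^*_\beta$ on $S\setminus\{s\}$.*

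## 6 Bounded Rewards

### 6.1 Exactness Needs Unbounded Penalties

The penalties in $\mathcal T$ are unbounded. This cannot be avoided, because bounded rewards force analytic dependence on $\beta$.

**Lemma 6.1.** *Consider a well-posed MDP with $|r|\le D$. Put $\theta=\arccos\frac{1+\gamma}2$ and $\rho=\theta(1-\gamma)/(2D)$. For all $\beta>0$ and $(x,a)$, the function*
$$z\mapsto\log\pi^*_{\beta+z}(a|x)-\log\pi^*_\beta(a|x)$$
*extends holomorphically to $|z|<\rho$, with modulus at most $2\theta$.*

**Corollary 6.2.** *In such an MDP, if $\pi^*_\beta(\cdot|x)$ is constant on an open interval of temperatures, then almost every action at $x$ is optimal.*

### 6.2 The Sharp Rate

Fix $I=[\beta_0,\beta_1]$ with $0<\beta_0<\beta_1$, an integer $k\ge2$, and $B>0$. Let $\mathcal P$ be the set of paths on $I$ for which every $\beta\mapsto\log\pi_\beta(a|s)$ is $C^k$, with derivatives of orders $0,\dots,k$ bounded by $B$.

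**Theorem 6.3.** *There are $c,C,D_0>0$, depending only on $R,\gamma,\eta,I,k,B$, such that the following hold for all $D\ge D_0$.*

*(i) For every path in $\mathcal P$ there is a gated extension of rate $\eta$, with $|\hat r|\le D$, $O(D\log D)$ types and no narrow gates, such that*
$$|\log\hat\pi_\beta(a|s)-\log\pi_\beta(a|s)|\le C(D\log D)^{-k}\quad\text{on }I\times S\times A.$$

*(ii) Some path in $\mathcal P$ has the following property. For every well-posed MDP $\hat M$ with discount $\gamma$ and $|\hat r|\le D$, and every $s\in S$ that is a state of $\hat M$ with action space $(A,\lambda)$,*
$$\sup_{\beta\in I}\mathrm{TV}\big(\hat\pi_\beta(\cdot|s),\pi_\beta(\cdot|s)\big)\ge c(D\log D)^{-k}.$$

Part (i) gives the same rate in total variation, so the bounds match. Part (ii) does not require $\hat M$ to be an extension. Deeper constructions therefore cannot improve the rate.

## 7 Conclusion

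Preserving $Q^*$ constrains the MaxEnt policy very little. In the tabular case it imposes only a mild regularity condition and the exponential rate of each action as the temperature vanishes. Every path satisfying these conditions is produced by an arbitrarily rare detour through bifurcating states. A bound on the rewards limits this freedom, at the rate given by Theorem 6.3.

Our results concern exact optimizers, not training dynamics. The constructions use an atomless action space, and necessity is proved only for finite $S$.

## A Details on the Toy Example

**Proof of Proposition 4.1.** We have $\hat U_\beta(z)=0$, so the log-odds of the left half at $s_0$ equal $\gamma\hat U_\beta(s)$. At both temperatures, the hypothesis therefore gives $\hat U_\beta(s)=U_\beta(s)=\log\frac{1+e^{-\beta}}2$. Since $\hat Q^*(s,a)=-1$ on the bad half,
$$p_\beta=\frac{2}{1+e^\beta}\int_{\rm bad}e^{\hat G_\beta(s,a)-\beta\hat Q^*(s,a)}\,\lambda(da),\qquad\beta\in\{\beta_0,\beta_1\}.$$
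The integral is nonincreasing in $\beta$ by Lemma 3.1(c). ∎

## B Full Proofs for Sections 3 and 5

We use one elementary identity repeatedly. Suppose $f'$ is locally absolutely continuous on $(0,\infty)$, $f(\beta)=o(\beta)$ at infinity, and $\|f''\|<\infty$. Then $f'(\beta)=-\int_\beta^\infty f''$, and integrating again gives
$$f(\beta)=f(0+)-\int_0^\infty\min(\beta,t)f''(t)\,dt.\tag{5}$$
If $f$ is convex and bounded above, then $f'\to0$, and Tonelli's theorem shows that the assumption $\|f''\|<\infty$ is automatic.

### B.1 Proof of Lemma 3.1

(a) The solution $U_\beta$ is bounded above on all states. For any policy $\pi$,
$$\mathbb E_{a\sim\pi}[\beta r+\gamma PU_\beta-\log\pi](x)=U_\beta(x)-\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi^*_\beta(\cdot|x)\big).$$
Sum this identity with discounting along a trajectory, stopping at the first time $t\ge n$ at which the process is in the core or has terminated. That time is $n$ or $n+1$, so the boundary term is $O(\gamma^n)$. Rewards and entropies are bounded above, so we may let $n\to\infty$. This gives
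$$\beta J^\pi+\mathcal H^\pi=U_\beta-\mathbb E\sum_t\gamma^t\,\mathrm{KL}_t,$$
which proves (a).

(b) Choose $C\ge0$ with $\mathcal H^\pi\le C$ for all $\pi$. By (a), $W_\beta=(U_\beta-C)/\beta$ increases to a limit $W\le V^*$ that is bounded on the core. By monotone convergence, $q_\beta=(G_\beta-C)/\beta$ increases to $q=r+\gamma PW$.

We have $W_\beta=\beta^{-1}\log\int e^{\beta q_\beta}d\lambda_x$, and $q_{\beta'}\le q_\beta\le q$ for $\beta'\le\beta$. Letting $\beta\to\infty$ and then $\beta'\to\infty$ gives $W=\operatorname{ess\,sup}_aq$. The summation in (a) now gives $J^\pi\le W$ for all $\pi$, so $W=V^*$. Two solutions that differ by at most $m$ on the core differ by at most $\gamma m$ off it, and hence by at most $\gamma m$ on it. This proves uniqueness.

(c) We have $U_\beta-\beta V^*=\sup_\pi[\beta(J^\pi-V^*)+\mathcal H^\pi]$ and $G_\beta-\beta Q^*=\gamma P(U_\beta-\beta V^*)$. Both are convex, nonincreasing and at most $C$. They are $o(\beta)$ by the limits in (b). ∎

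### B.2 Proof of Lemma 5.3

Write $\hat U_\beta=\beta V^*+u$ on $S$. At a gate, (1) reads
$$\hat U_\beta(s',j)=\beta V^*(s')+\gamma u(s')+\Phi_j(\beta).$$
After substituting this, the equations on $S$ become
$$\hat G_\beta=\beta Q^*+\Psi(\beta)+\gamma'Pu,\qquad u(s)=\log\int e^{\Psi(\beta)-\beta\Delta+\gamma'Pu}\,d\lambda.\tag{6}$$

*Well-posedness.* Let $\beta'>0$ and $m=\max(1,\beta'/\beta)$. Each $\Phi_j$ is convex, nonincreasing and nonpositive, so $m\Phi_j(\beta)\le\Phi_j(\beta')\le0$. In particular $\Psi(\beta')$ is finite. Since $\Delta\ge0$ almost everywhere, Jensen's inequality gives
$$1\ge\int e^{\Psi(\beta')-\beta'\Delta}d\lambda\ge\Big(\int e^{\Psi(\beta)-\beta\Delta}d\lambda\Big)^m\ge e^{m(\kappa-\varepsilon)}.$$
So at every $\beta'$, the equation for $u$ in (6) defines a $\gamma'$-contraction on bounded functions, and it has a bounded solution.

*Optimal values.* The function equal to $V^*(s)$ at $s\in S$ and to $V^*(s')$ at $(s',j)$ solves the equation of Lemma 3.1(b). Hence $\hat Q^*=Q^*$ on $S\times A$.

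*The policy.* Let $\delta=\Psi(\beta)-\beta\Delta-\log\pi-\kappa$ and $y=u-\kappa/(1-\gamma')$. Then (6) becomes $y=\log\int\pi e^{\delta+\gamma'Py}d\lambda$, so $\|y\|_\infty\le\varepsilon/(1-\gamma')$. Finally,
$$|\log\hat\pi_\beta-\log\pi|=|\delta+\gamma'Py-y|\le\frac{2\varepsilon}{1-\gamma'}.\qquad∎$$

### B.3 Proof of Lemma 5.4

Let $\mathcal U$ be the countable set of finite sums $u=\sum_jq_j\Phi_j''$ over logistic types in $\mathcal T$, with rational $q_j\ge0$. Call $\sum_jq_j$ the *weight* of the sum. Call a function $g$ *good* if it is lsc, $\|g\|<\infty$, and $g\ge\varepsilon e^{-t}$ almost everywhere for some $\varepsilon>0$.

**Step 1: weighted approximation.** *Let $v\in C_c(0,\infty)$ be nonnegative and let $\varepsilon>0$. Then some $u\in\mathcal U$ of weight at most $\varepsilon$ satisfies $|u(t)-v(t)|\le\varepsilon e^{-t}$ for all $t>0$.*

Extend $v$ by zero and put $\tilde v(t)=e^tv(t)$. Then
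$$e^t(v*\ell_d)(t)=\mathbb E\big[e^{Z/d}\,\tilde v(t-Z/d)\big].$$
Since $\tilde v$ is bounded and uniformly continuous and $\mathbb Ee^{|Z|/2}<\infty$, this converges uniformly to $\tilde v$ as $d\to\infty$. Fix an integer $d\ge2$ for which the error is below $\varepsilon/2$ and $d^{-1}\int v<\varepsilon/2$.

By (2), $v*\ell_d=\int d^{-1}v(b)\Phi_{d,b}''\,db$. The function $e^t\ell_d(t)$ is bounded and uniformly continuous on $\mathbb R$. Hence the Riemann sums of this integral, multiplied by $e^t$, converge uniformly in $t$. Take a fine sum with rational nodes and round its coefficients to rationals.

**Step 2: approximation from below.** *If $g$ is good and $\delta>0$, then some $u\in\mathcal U$ of weight at most $\delta$ has $g-u$ good and $\|g-u\|\le\delta$.*

Choose $0<\varepsilon\le\delta/4$ with $g\ge2\varepsilon e^{-t}$ almost everywhere. The lsc function $(g-2\varepsilon e^{-t})^+$ is an increasing limit of nonnegative functions in $C_c(0,\infty)$. Since $\|e^{-t}\|\le1$, one of them, $v$, satisfies $\|g-v\|\le3\varepsilon$. Take $u$ from Step 1. Then $g-u$ is lsc, it is at least $\varepsilon e^{-t}$ almost everywhere, and $\|g-u\|\le4\varepsilon$.

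**Step 3: exhaustion.** Starting from $g_{s,a}$, apply Step 2 to the successive remainders with $\delta_n=2^{-n-1}\gamma\eta$ for $n\ge1$. The remainders tend to zero in norm. Therefore
$$g_{s,a}=\sum_jq_j(s,a)\Phi_j''\ \text{ almost everywhere},\qquad\sum_jq_j(s,a)\le\gamma\eta/2.$$
At each stage choose the first suitable $u$ in a fixed enumeration of $\mathcal U$. The remainders are automatically lsc. The norm condition and the lower bound with rational $\varepsilon$ are measurable conditions on $(s,a)$, by Tonelli's theorem. So each $q_j$ is measurable.

Logistic types satisfy (5) with $\Phi_j(0+)=0$. Integrating against $\min(\beta,t)$ gives $\sum_jq_j\Phi_j=F_{s,a}+c_{s,a}$ at every $\beta$. If $c_{s,a}>0$, add the narrow type $(e^{-n},\infty)$ with $n=\lceil2c_{s,a}/(\gamma\eta)\rceil$. It has $\Phi=-n$, and we give it coefficient $c_{s,a}/n\le\gamma\eta/2$. The weights $p_j=q_j/\gamma$ prove the lemma. ∎

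### B.4 Proof of Theorem 5.5

(i) Add $e^{-\beta}-1$ to $F$ and to every $F_{s,a}$. This preserves (4) and ensures $g_{s,a}\ge e^{-t}$. Lemma 5.4 gives weights with $\Psi_{s,a}=F_{s,a}$. For each $\beta\in I$, apply Lemma 5.3 with $\pi=\pi_\beta$, $\kappa=F(\beta)$ and $\varepsilon=0$.

(ii) We work in the extension and omit hats on $U$ and $G$. These functions are convex in $\beta$. A prime denotes the right derivative in $\beta$, and second derivatives are nonnegative measures. Both pass under integrals of convex functions, because difference quotients are monotone.

For convex $f$ we have $(e^f)''=e^f(f''+f'^2d\beta)$. Differentiating $e^{U(x)}=\int e^{G(x,a)}d\lambda_x$ therefore gives $U'(x)=\int\hat\pi_\beta G'\,d\lambda_x$ and
$$U''(x)=v_\beta(x)\,d\beta+\int\hat\pi_\beta(a|x)\,G''(x,a)\,\lambda_x(da),\qquad G''=\gamma\hat PU'',\tag{7}$$
where
$$v_\beta(x)=\int\hat\pi_\beta(a|x)\,\big(G'(x,a)-U'(x)\big)^2\lambda_x(da)\ge0.$$

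Take $x=s\in S$ in (7), and substitute (7) once more for each successor outside $S$. This yields
$$U''(s)=\tilde v_\beta(s)\,d\beta+\sum_{s'\in S}K_\beta(s,s')\,U''(s').$$
Here, for the trajectory under $\hat\pi_\beta$ from $s$, with first return time $\tau$ to $S$,
$$\tilde v_\beta(s)=v_\beta(s)+\gamma\,\mathbb E[v_\beta(x_1)\mathbf 1_{x_1\notin S}],\qquad K_\beta(s,s')=\mathbb E[\gamma^\tau\mathbf 1_{x_\tau=s'}].$$
Terminated trajectories contribute nothing after termination, and otherwise $\tau\le2$.

The rows of $K_\beta$ sum to at most $\gamma$. After $n$ iterations the remainder is at most the measure $\gamma^n\sum_{s'}U''(s')$. Since $S$ is finite, this tends to zero on compact sets. Thus $U''(s)$ has the density
$$g_s(\beta)=\sum_{n\ge0}(K_\beta^n\tilde v_\beta)(s).$$

By (7), absolute continuity passes to $G''$ and $U''$ at states outside $S$, and then to $G''(s,a)$. So all $U(x)$ and $G(x,a)$ are $C^1$, and the integrand defining $v_\beta(x)$ is continuous in $\beta$. Products, series and integrals of nonnegative lsc functions are lsc, the last by Fatou's lemma. Hence $v$, $\tilde v$, $K$ and $g_s$ are lsc in $\beta$. Formula (7) then gives lsc densities for $G''(s,a)$ that are jointly measurable in $(s,a,\beta)$.

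By Lemma 3.1(c) and (5), for a suitable constant $C$ the functions
$$f_{s,a}=G_\beta(s,a)-\beta Q^*(s,a)-C,\qquad f_s=U_\beta(s)-\beta V^*(s)-C$$
belong to $\mathcal C$. Also $\log\hat\pi_\beta+\beta\Delta=f_{s,a}-f_s$. So (4) holds with $F=\sum_sf_s$ and $F_{s,a}=f_{s,a}+\sum_{s'\ne s}f_{s'}$. ∎

### B.5 Proof of Corollary 5.6

(a) Let $f_{s,a}=\log\pi_\beta(a|s)+\beta\Delta(s,a)$. Continue it beyond $I$ by its second-order Taylor polynomials at the endpoints. Multiply by a fixed smooth cutoff that equals $1$ on $I$ and has compact support in $(0,\infty)$. Then $|f_{s,a}''(t)|\le Ke^{-t}$ for one constant $K$. By (5), the functions $F=K(e^{-\beta}-1)$ and $F_{s,a}=f_{s,a}+F$ lie in $\mathcal C$ with $c=0$. Apply Theorem 5.5(i).

For the last assertion, the MaxEnt policy of $M$ satisfies $|\log\pi^*_\beta|\le2\beta_1R/(1-\gamma)$ on $I$. Its derivatives in $\beta$ are uniformly bounded, by Lemma 6.1 and Cauchy's estimates.

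(b) Let $\beta_1=1/\alpha_0$ and $I=(0,\beta_1]$. Define $F_0$ by (3) with $c=0$ and a continuous probability density $g$ supported in $(\beta_1,\infty)$. Then $F_0(\beta)=-\beta$ on $I$. With $m=\log\sup\pi\ge0$ and $\bar\Delta=\sup|\Delta|$, the functions
$$F=-m+\bar\Delta F_0,\qquad F_{s,a}=\log\pi(a|s)-m+(\bar\Delta-\Delta(s,a))F_0$$
lie in $\mathcal C$ and satisfy (4).

(c) Add $K(e^{-\beta}-1)$, with $K\ge1$, to $F$ and to all $F_{s,a}$, and apply Lemma 5.4. By Lemma 5.3, for $\beta\in I$ we have on $S$
$$u_\beta:=\hat U_\beta-\beta V^*=\frac{-m-\bar\Delta\beta+K(e^{-\beta}-1)}{1-\gamma'}.$$
Let $J_\beta$ and $\mathcal H_\beta$ be the return and entropy of $\hat\pi_\beta$ from $s$. Lemma 3.1(a) gives
$$u_{\beta_1}=\beta_1(J_{\beta_1}-V^*)+\mathcal H_{\beta_1},\qquad u_{\beta_1/2}\ge\tfrac{\beta_1}2(J_{\beta_1}-V^*)+\mathcal H_{\beta_1}.$$
Therefore
$$\mathcal H_{\beta_1}\le2u_{\beta_1/2}-u_{\beta_1}=\frac{-m-K(1-e^{-\beta_1/2})^2}{1-\gamma'},$$
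which is below $E$ for large $K$. For $\beta>\beta_1$, adding the two optimality inequalities gives $(\mathcal H_{\beta_1}-\mathcal H_\beta)(1/\beta_1-1/\beta)\ge0$. So $\mathcal H_\beta<E$ as well. ∎

The floor in (c) is attainable whenever $E<-m/(1-\gamma')$, since $\mathcal H_\beta\ge u_\beta\to-m/(1-\gamma')$ as $\beta\to0$.

### B.6 Proof of Corollary 5.7

Necessity follows from Theorem 5.5(ii) and (3). For sufficiency, put $f_{s,a}=L+\beta\Delta(s,a)$. In case (a), first continue $f_{s,a}$ by its tangent lines and multiply by a cutoff as in B.5. In both cases (5) applies.

Write $f_{s,a}''=\sum_nv_n$ almost everywhere, with $v_n\in C_c(0,\infty)$ and $\sum_n\|v_n\|<\infty$. The functions $\sum_nv_n^+$ and $\sum_nv_n^-$ are lsc and have finite norm. Hence $f_{s,a}=f^1_{s,a}-f^2_{s,a}$ with both terms in $\mathcal C$. Let $F$ be the sum of $f^2_{s,a}$ over the finitely many states and cells. Then $F_{s,a}=f_{s,a}+F\in\mathcal C$, so the path is admissible. ∎

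### B.7 Proof of Proposition 5.8

Attach gates only to transitions out of $s$. For $n\in\mathbb Z$, use a gate whose action set has measure $e^n$ and whose actions all earn $(1-\gamma)V^*(s')$. Its contribution is $\Phi=n$. Let $u=U_\beta-\beta V^*$ be computed in $M$, and put
$$y(a)=\log\pi(a)+\beta\Delta(s,a)+u(s)-\gamma'Pu(s,a).$$
If $y(a)\ne0$, let $n=\operatorname{sign}(y(a))\lceil|y(a)|/(\gamma\eta)\rceil$ and route $a$ to gate $n$ with probability $y(a)/(\gamma n)$. Send the rest of the mass $\eta$ to gate $0$. Then $\Psi_{s,a}=y(a)$.

Since $y$ is bounded above, so are the measures of the action sets used. Since $y-\log\pi$ is bounded, we have $0<\int e^yd\lambda<\infty$, and the contraction argument of B.2 gives well-posedness. As there, $\hat Q^*=Q^*$. With the original $u$, formula (6) gives $\hat G_\beta(s,a)=U_\beta(s)+\log\pi(a)$. So the original soft values still solve (1) on $S$, and the claims follow. ∎

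## C Full Proofs for Section 6

### C.1 Proofs of Lemma 6.1 and Corollary 6.2

Note that $0<\theta<\pi/3$. A complex random variable $\xi$ with $|\xi|\le\theta$ satisfies $\operatorname{Re}\mathbb Ee^\xi\ge\cos\theta\,\mathbb E|e^\xi|$. So the principal logarithm $\Lambda(\xi)=\log\mathbb Ee^\xi$ is defined. Differentiating along segments gives
$$|\Lambda(\xi)-\Lambda(\xi')|\le\|\xi-\xi'\|_\infty/\cos\theta.$$

For $|z|<\rho$ and complex measurable $y$ with $\|y\|_\infty\le\theta$, define
$$(T_zy)(x)=\log\mathbb E_{a\sim\pi^*_\beta(\cdot|x)}\exp(zr+\gamma Py).$$
The exponent has modulus at most $\rho D+\gamma\theta=\theta\cos\theta$. Hence $T_z$ maps this ball into itself and contracts by the factor $\gamma/\cos\theta<1$. The iterates from $0$ are holomorphic in $z$ and converge uniformly, so the fixed point $y_z$ is holomorphic.

For real $z>-\beta$, the function $U_\beta+y_z$ solves (1) at $\beta+z$, so it equals $U_{\beta+z}$. The difference of log-policies is therefore $zr+\gamma Py_z-y_z$, which has modulus at most $2\theta$. This proves the lemma.

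For the corollary, $\log\pi^*_\beta(a|x)$ is constant on the interval for almost every $a$. By analyticity it is constant on $(0,\infty)$. Dividing by $\beta\to\infty$ and using Lemma 3.1(c) gives $Q^*(x,a)=V^*(x)$. ∎

### C.2 Proof of Theorem 6.3(i)

Put $d=D-R$, so that gates with penalty $d$ respect the reward bound. Write $\Phi_b=\Phi_{d,b}$. Fix $(s,a)$ and let $f=\log\pi_\beta(a|s)+\beta\Delta(s,a)$. All estimates below are uniform in $(s,a)$ and hold for large $d$. All coefficients are continuous linear functions of $f\in C^k(I)$, so they are measurable in $(s,a)$.

**Step 1: trigonometric approximation.** Using Taylor polynomials and a cutoff, extend $f$ to a function of period $|I|+2=2\pi/\omega$ with $C^k$ norm $O(1)$. Let $N=\lfloor d\log d/(4\pi\omega)\rfloor$, and let $T$ be the de la Vallée Poussin mean of $f$ of degree at most $N$.

We use two classical facts (DeVore and Lorentz, 1993). The Fourier coefficients of $T$ are those of $f$ multiplied by numbers in $[0,1]$. By Jackson's theorem, $\|f-T\|_\infty=O(N^{-k}\|f^{(k)}\|_\infty)$.

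Write $T''=\sum_{|n|\le N}a_ne^{in\omega\beta}$. Parseval's identity for $f''$ and the Cauchy–Schwarz inequality give $\sum|a_n|=O(\sqrt N)$ and $\|T\|_\infty+\|T'\|_\infty=O(1)$.

**Step 2: deconvolution.** The characteristic function of $Z$ is $\chi(\xi)=\pi\xi/\sinh(\pi\xi)$. It satisfies $e^{-\pi|\xi|}\le\chi(\xi)=O(e^{-|\xi|})$. Define the real function
$$\Gamma(b)=\sum_{|n|\le N}\frac{a_n}{\chi(n\omega/d)}e^{in\omega b}.$$
Since $e^{\pi N\omega/d}\le d^{1/4}$, the absolute values of its coefficients sum to $O(d^{1/4}\sqrt N)=O(d^{4/5})$.

**Step 3: discretization.** Define $h$ by $2\pi/h=(k+3)d\log d$. Poisson summation gives
$$h\sum_{j\in\mathbb Z}e^{i\xi jh}\ell_d(\beta-jh)=\sum_{m\in\mathbb Z}\chi\Big(\frac{\xi+2\pi m/h}{d}\Big)e^{i(\xi+2\pi m/h)\beta}.$$
For $|\xi|\le N\omega$ and $m\ne0$, the argument of $\chi$ has modulus at least $|m|(k+2)\log d$. These terms sum to $O(d^{-k-2})$. Consequently
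$$h\sum_j\Gamma(jh)\ell_d(\beta-jh)=T''(\beta)+O(d^{-k-1}).$$

Since $\ell_d(t)\le de^{-d|t|}$, nodes at distance more than $1$ from $I$ contribute $O(d^{4/5}e^{-d})$ on $I$. Discard them. For the remaining $O(1/h)$ nodes, put $x_j=h\Gamma(jh)/d=O(hd^{-1/5})$. By (2), integrating twice from $\beta_0$ gives
$$T(\beta)=\sum_jx_j\Phi_{jh}(\beta)+y_0+y_1\beta+O(d^{-k-1})\quad\text{on }I.$$
Here $y_0,y_1=O(d^{4/5})$, because $|\Phi_b'|\le d$ and $|\Phi_b(\beta)|\le d\beta$.

**Step 4: the affine term.** By (2), on $I$,
$$\Phi_{\beta_0/2}(\beta)=-d\beta_0/2+O(e^{-d\beta_0/2}),\qquad\Phi_{\beta_1+1}(\beta)=-d\beta+O(e^{-d}).$$
So these two types, with coefficients $O(d^{-1/5})$, represent $y_0+y_1\beta$ up to an exponentially small error. After relabeling the $O(d\log d)$ types,
$$f=\sum_jx_j(s,a)\Phi_j+O\big((d\log d)^{-k}\big)\quad\text{on }I.$$
Moreover $|x_j(s,a)|\le X_j$, where the $X_j$ do not depend on $(s,a)$ and $\sum_jX_j=O(d^{-1/5})$.

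**Step 5: positive weights.** Put $p_j(s,a)=(x_j(s,a)+X_j)/\gamma$. These weights are nonnegative, and their sum is at most $\eta$ for large $d$. Apply Lemma 5.3 at each $\beta\in I$ with $\kappa=\sum_jX_j\Phi_j(\beta)$. ∎

### C.3 Proof of Theorem 6.3(ii)

Take $\rho$ and $\theta$ from Lemma 6.1, with $D$ large enough that $\rho\le\min(1,|I|)$. Put
$$n=\lceil(k+1)\log_2D\rceil,\qquad N=\pi n/\rho,\qquad\delta=c_1N^{-k}.$$
Then $\delta=\Theta((D\log D)^{-k})$. Choose $A_0\subset A$ of measure $1/2$, and let $\zeta=1$ on $A_0$ and $\zeta=-1$ elsewhere. Define
$$\pi_\beta(a|s)=1+2\delta\,\zeta(a)\cos\big(N(\beta-\beta_0)\big).$$
For $\delta\le1/4$ and $0\le j\le k$, the $j$th derivative of $\log\pi_\beta$ is $O_k(\delta N^j)$. So the path lies in $\mathcal P$ if $c_1=c_1(k,B)$ is small.

Let $p(\beta)=\int_{A_0}\hat\pi_\beta(a|s)\,d\lambda$. By Lemma 6.1, $p$ extends holomorphically to the disc of radius $\rho$ around each $\beta>0$, with modulus at most $e^{2\theta}<9$. Cauchy's estimate gives $|p^{(n)}|\le9\,n!\,\rho^{-n}$. Hence the $n$th forward difference of $p$ at $\beta_0$, with step $\rho/n$, has modulus at most $9\,n!/n^n\le9$.

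Suppose the total variation error is at most $\delta/2$ throughout $I$. At $\beta_0+j\rho/n$, the target gives $A_0$ probability $\frac12+(-1)^j\delta$. Therefore
$$(-1)^j\big(p(\beta_0+j\rho/n)-\tfrac12\big)\ge\delta/2,\qquad j=0,\dots,n.$$
The same forward difference then has modulus at least $2^n\delta/2\ge D^{k+1}\delta/2$. This exceeds $9$ for large $D$, a contradiction. So the error exceeds $\delta/2$ somewhere on $I$. ∎
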